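# Black-box and cryptographic lower bounds for instance-based noise on supermodular queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether noise can be efficiently calibrated to local sensitivity (LS) whenever LS is efficiently computable. We study monotone supermodular queries, a class which contains all subgraph counts. Take such a query on $n$ individuals, with polynomially bounded integer values. Its local sensitivity costs $n+1$ evaluations, a greedy algorithm resists $k$ corrupted individuals with error $O(k\log n)\cdot LS$, and a known but slow private mechanism has error $O(\epsilon^{-1}\log n)\cdot LS$.

We consider mechanisms that are private on the whole class and make polynomially many evaluations, on sub-databases of their input and on neighbors of these. For every $\eta>0$, a large enough polynomial range, and $\epsilon+\delta$ below a suitable inverse polylogarithm, we prove that their error is at least $n^{1-\eta}\cdot LS$ on some query. The exponent is optimal, since answering $0$ has error at most $n\cdot LS$. The same bound holds for every constant $\epsilon$ and small constant $\delta$ if values may have $n^\eta$ bits.

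Finally, we assume indistinguishability obfuscation, injective one-way functions and statistically sound non-interactive zero-knowledge proofs. We then obtain the bound for a single public polynomial-time query, against every polynomial-time mechanism with $\epsilon+\delta\le n^{-\eta}$.

## 1 Introduction

### 1.1 Context and related work

A query can be released with differential privacy by adding noise proportional to its global sensitivity [9]. For many graph statistics this noise is far too large, and one would prefer an error governed by the local sensitivity of the actual database. Smooth Sensitivity [19] goes in this direction, but it is NP-hard to compute for counts of $k$-triangles [17].

Canard and Olivier [5] proposed an instance-based noise algorithm which avoids Smooth Sensitivity, and which is meant to be efficient whenever local sensitivities are. It takes as given the sensitivity levels above that of the input, together with their adjacencies. For 2-triangles, they supply this information through a sensitivity bound that increases with the graph. Their work suggests a general question: *if local sensitivity is easy to compute and increases with the database, can a generic efficient mechanism be calibrated to it?*

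Supermodular queries, for which the contribution of each individual increases with the database, are a natural setting for this question. There are three reasons to expect a positive answer.

- Without a limit on time, the Shifted Inverse mechanism [10] has the desired error.
- When the counted patterns are listed explicitly, linear programming gives efficient mechanisms [6, 8].
- The greedy algorithm of [23] gives an efficient *robust* estimator for the whole class, and robust estimators can be made private when time is not an issue [1, 15].

The closest negative results are the black-box lower bounds of Linder, Raskhodnikova, Smith and Steinke [18] and of Steinke and Steinke [21], for mechanisms private on all functions, and that of Brown, Linder, Majid and Singhal [4], for mechanisms private on all monotone functions. The usual argument hides a few corrupted individuals and applies group privacy once. For supermodular queries the greedy algorithm removes the effect of such individuals, so a different argument is needed.

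### 1.2 Details on our contributions

We answer the question negatively. Fix $\eta>0$.

- We treat black-box mechanisms that are private on supermodular queries of range $n^{C(\eta)}$. With $Q$ evaluations and $\epsilon+\delta\le 1/(\log Q\cdot\mathrm{polylog}\,n)$, they err by $n^{1-\eta}$ on a query of global sensitivity at most 2 (Theorem 7). With $\log Q=O(\epsilon^{-1}\log^2 n)$, error $O(\epsilon^{-1}\log n)\cdot LS$ is possible. Both the error exponent and, up to logarithmic factors, the threshold on $\log Q$ are therefore tight.
- For every constant $\epsilon$, small constant $\delta$ and polynomial $Q$, the same error is unavoidable when the range is $2^{n^\eta}$ (Theorem 8).
- Under the three cryptographic assumptions above, and for $\epsilon+\delta\le n^{-\eta}$, we remove the black-box model (Theorem 14). We get one public real-valued query with an efficient robust estimator, on which every efficient private mechanism errs by $n^{1-\eta}$ times the Smooth Sensitivity.

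Our method alternates two moves many times. One changes the database and uses privacy. The other changes the query at places that an efficient mechanism cannot find. As a result, an efficient mechanism that protects individuals is forced to protect groups of size $n^{1-\eta}$.

Several ingredients are borrowed. Hiding a set in a smoothed function comes from value-oracle lower bounds [22], and layers of hidden sets appear in [2]. Replacing an oracle by list decoding is due to Dobzinski and Vondrák [7]. Disabling a branch of an obfuscated program follows [20], and obfuscation was combined with proofs of well-formedness in [11].

### 1.3 Organization of the paper

Section 2 fixes the definitions. Section 3 states the black-box bounds, and section 4 proves them. Section 5 treats a single public query and discusses the scope of the results. The remaining proofs are in the appendix.

## 2 Differential privacy and supermodular queries

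### 2.1 Databases and neighbors

Let $\mathcal D$ be a set of $n$ individuals. A database is a subset $x\subset\mathcal D$, and $x\sim x'$ means that $x$ and $x'$ differ by one individual. For $U\subset \mathcal D$, we write
$$a_U(x)=|U\setminus x|$$
for the number of individuals of $U$ that are *missing* from $x$. We also write $z_+=\max(z,0)$.

**Definition 1** A mechanism $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if $\mathbb P(\mathcal A(x)\in I)\le e^\epsilon\,\mathbb P(\mathcal A(x')\in I)+\delta$ for all $x\sim x'$ and all events $I$.

Pure privacy and the privacy in distribution of [5] both imply this notion, so our lower bounds apply to them.

### 2.2 Sensitivity of a query

**Definition 2** ([9, 19]) The local, global and smooth sensitivities of $f$ are
$$LS(x)=\max_{x'\sim x}|f(x)-f(x')|,\qquad GS=\max_x LS(x),\qquad S^*_\beta(x)=\max_y e^{-\beta|x\triangle y|}LS(y).$$

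### 2.3 Supermodular queries

**Definition 3** The class $\mathcal S(R)$ consists of the nondecreasing queries $f$ with integer values in $[0,R]$ such that $f(\emptyset)=0$ and
$$f(x+i+i')-f(x+i)-f(x+i')+f(x)\ge0\quad\text{for all distinct } i,i'\notin x.$$

For these queries, $LS(x)$ is nondecreasing in $x$. We will use two standard closure properties. A nondecreasing convex function of a nondecreasing supermodular function is supermodular. So is a product of nonnegative nondecreasing supermodular functions.

**Example 4** The number of copies of a pattern in a graph is supermodular, whether individuals are edges or vertices. So are the queries
$$f_\theta(x)=|x|+\theta\,(d_0-a_{\mathcal D}(x))_+,\qquad d_0=\lceil16n^{1-\eta}\rceil,\quad\theta=0,1,2,\dots$$
For large $n$ we have $f_\theta\in\mathcal S((\theta+1)n)$, $GS(f_\theta)=\theta+1$ and $f_\theta(\mathcal D)=n+\theta d_0$. All the $f_\theta$ agree when at least $d_0$ individuals are missing.

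The next proposition collects what known methods achieve.

**Proposition 5** *Let $f\in\mathcal S(R)$ with $R\ge2$.*

1. *We have $f(x)\le n\cdot LS(x)$.*
2. *([10]) With $K=O(\epsilon^{-1}\log R)$ and $\epsilon\le1$, an $\epsilon$-differentially private mechanism has error at most $K\cdot LS(x)$ with probability $9/10$. It evaluates $f$ on $n^{O(K)}$ subsets of $x$.*
3. *(After [23].) Given $k\ge1$ and any $x'$ with $|x\triangle x'|\le k$, one can compute $f(x)$ up to $O(k\log R)\cdot LS(x)$ by evaluating $f$ on $O(nk\log R)$ subsets of $x'$.*

## 3 Black-box instance-based noise

### 3.1 Main definition

**Definition 6** A *black-box mechanism with $Q$ evaluations* receives a database $x$ and an oracle for $f$. It adaptively evaluates $f$ on at most $Q$ databases $y$ with $|y\setminus x|\le1$, and outputs a number $\mathcal A^f(x)$. It is *$(\epsilon,\delta)$-private on $\mathcal S(R)$* if $\mathcal A^f$ is $(\epsilon,\delta)$-differentially private for every $f\in\mathcal S(R)$.

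This is the privacy wrapper model of [18], with two relaxations. Privacy is required only for supermodular queries. One outside individual may also be added, so that $LS(y)$ can be computed for any $y\subset x$ with $n+1$ evaluations. Running time is not restricted.

### 3.2 Lower bounds

**Theorem 7** *For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds for large $n$. Let $n\le Q\le\exp(n^{1-\eta})$. Let $\mathcal A$ be a black-box mechanism with $Q$ evaluations which is $(\epsilon,\delta)$-private on $\mathcal S(n^C)$, where*
$$\epsilon+\delta\le\frac1{\ln Q\cdot(\ln n)^C}.$$

1. *If $f,f'\in\mathcal S(2n)$ agree whenever at least $d_0$ individuals are missing, then $\mathcal A^f(\mathcal D)$ and $\mathcal A^{f'}(\mathcal D)$ are at total variation distance at most $1/5$.*
2. *For $f=f_0$ or $f=f_1$, we have $|\mathcal A^f(\mathcal D)-f(\mathcal D)|\ge n^{1-\eta}\cdot GS(f)$ with probability at least $2/5$.*

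**Theorem 8** *For all constants $\eta\in(0,1)$, $\epsilon>0$ and $C$, there are constants $K$ and $\delta>0$ such that the following holds for large $n$. Let $\mathcal A$ be a black-box mechanism with $n^C$ evaluations which is $(\epsilon,\delta)$-private on $\mathcal S(2^{n^\eta})$. Then for some $\theta<K$, we have $|\mathcal A^{f_\theta}(\mathcal D)-f_\theta(\mathcal D)|\ge n^{1-\eta}$ with probability at least $1/2$.*

**Remark 9** In Theorem 8 we have $GS(f_\theta)\le K$. Applying the theorem with $\eta/2$ thus gives error at least $n^{1-\eta}\cdot GS$. Since $LS\le S^*_\beta\le GS$, both theorems rule out calibration to each of the three sensitivities.

## 4 Masks, and proofs of the lower bounds

### 4.1 Masking a query

For $f\in\mathcal S(R)$ and a function $g\geq 0$, called a *mask*, we set
$$(f\triangleleft g)(x)=\begin{cases}f(x)&\text{if }g(x)=0,\\ R\,g(x)(|x|+1)^2&\text{otherwise.}\end{cases}$$
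Queries that we compare will always be masked with the same bound $R$.

**Lemma 10** *If $f\in\mathcal S(R)$ and $g\in\mathcal S(R')$, with $R,R'$ positive integers, then $f\triangleleft g\in\mathcal S(RR'(n+1)^2)$.*

Our masks use a smoothed maximum. For $X,Y>0$, let $N(X,Y)=X\varphi(Y/X)$, where
$$\varphi(z)=\begin{cases}1&\text{if } z\le1/2,\\ 1+\frac12(z-\frac12)^2&\text{if } 1/2\le z\le3/2,\\ z&\text{if } z\ge3/2.\end{cases}$$
We have $\max(X,Y)\le N\le\frac32\max(X,Y)$. Moreover, $N=\max(X,Y)$ *exactly* when one argument is at least twice the other, so that the smaller one is then invisible.

**Lemma 11** *Let $U\subset\mathcal D$, and let $\kappa,H,N_0,d$ be positive integers with $N_0\le H$ and $d\le|U|$. Let*
$$X(x)=X_*+\sum_{i\in U\setminus x}X_i,\qquad Y(x)=Y_*+\sum_{i\in U\setminus x}Y_i$$
*have positive integer coefficients. Assume that $X,Y\le H$ and that $1/\kappa\le X_i/Y_i\le\kappa$ for $i\in U$. Set $A=4\kappa^2$, $\Lambda=2(2H)^{A+2}$ and*
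$$\Phi(N,a)=\big(\lfloor\Lambda N^{-A}\rfloor-\lfloor\Lambda N_0^{-A}\rfloor\big)_+\,(d-a)_+ .$$
*Then $g=\Phi(N(X,Y),a_U)$ belongs to $\mathcal S(n\Lambda)$. We have $\Phi(N,a)=0$ if $N\ge N_0$ or $a\ge d$, and $\Phi(N,a)\ge1$ if $N\le N_0-1$ and $a<d$.*

Both lemmas are proved in appendix 6.2.

### 4.2 The two elementary moves

Fix a mechanism $\mathcal A$ and an event $I$, and put $p(f)=\mathbb P(\mathcal A^f(\mathcal D)\in I)$. Given $\delta_0\ge\delta$, we write $p\approx_c p'$ if
$$p\le e^{c\epsilon}(p'+c\delta_0)\quad\text{and}\quad p'\le e^{c\epsilon}(p+c\delta_0).$$
This relation is preserved by averaging, and the costs $c$ add up along a chain.

**Lemma 12**

1. *Let $m\ge1$ and $|U|\ge2m$. If $\mathcal A$ is private for $f$ and $f'$, and these queries agree whenever $a_U\ge m$, then $p(f)\approx_{4m}p(f')$.*
2. *Let $F$ be a random function and $\bar F$ a fixed one, with $\mathbb P(F(y)\ne\bar F(y))\le\gamma$ for each $y$. Then $|\mathbb E\,p(F)-p(\bar F)|\le Q\gamma$.*

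**Proof** For 1, remove $2m$ individuals of $U$ from $\mathcal D$. On the resulting input, $f$ and $f'$ agree on every allowed evaluation, so the two outputs have the same law. Privacy is then used $2m$ times for each query.

For 2, fix the coins of $\mathcal A$. The run with $F$ equals the run with $\bar F$, unless the two functions differ at one of the at most $Q$ points evaluated in the latter. ■

### 4.3 Constant $\epsilon$

The first argument multiplies the size of a protected group by $q$, while only doubling the cost.

**Proof of Theorem 8** Set
$$D=\lceil3/\eta\rceil,\qquad q=\lfloor n^{(1-\eta/2)/D}\rfloor,\qquad B=\lfloor n^{\eta/(4D)}\rfloor .$$
Choose a constant $m$, divisible by 8, such that $n^C(8e/B)^{m/8}\le1/n$ for large $n$. Put $\delta_0=\delta+1/n$, $c_0=4m$ and $c_j=2(c_{j-1}+1)$. For a suitable $\Gamma=\exp(O(q^2\log n))$, we prove the following by induction on $j\le D$.

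> Let $|U|=2m(qB)^j$, and let $f,f'\in\mathcal S(R)$ agree whenever $a_U\ge mq^j$. If $\mathcal A$ is private on $\mathcal S(R\Gamma^j)$, then $p(f)\approx_{c_j}p(f')$.

The case $j=0$ is Lemma 12.1. Let $j\ge1$ and $d=mq^j$. Split $U$ into blocks of size $qB$, and form $U'$ by picking one uniform individual in each block. Let $g$ be the mask of Lemma 11 for
$$X=8d+a_U,\qquad Y=1+a_U+16q\,a_{U'},\qquad N_0=16d,\quad\kappa=17q,\quad H=18n .$$
With $\Gamma=n\Lambda(n+1)^2$, Lemma 10 gives $f\triangleleft g\in\mathcal S(R\Gamma)$. If $a_{U'}\ge d/q$, then $N\ge N_0$ and so $f\triangleleft g=f$. The induction hypothesis, applied to $U'$, gives $p(f)\approx_{c_{j-1}}p(f\triangleleft g)$.

Let $\bar g=\Phi(8d+a_U,a_U)$, which does not depend on $U'$, and let $L=d/(8q)\ge m/8$. Fix a database. If $a_U\ge d$, then $g=\bar g=0$. If $a_U<d$ and $a_{U'}\le L$, then $Y\le3d\le X/2$, so again $g=\bar g$. When $a_U<d$, the variable $a_{U'}$ is a sum of independent indicators with mean $\mu\le d/(qB)$. Hence
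$$\mathbb P(a_{U'}\ge L)\le\mu^L/L!\le(8e/B)^{m/8}.$$
Lemma 12.2 now gives $p(f)\approx_{c_{j-1}+1}p(f\triangleleft\bar g)$, and the same holds for $f'$. Since $\bar g\ge1$ whenever $a_U<d$, we have $f\triangleleft\bar g=f'\triangleleft\bar g$. This completes the induction.

For constant $K$ and large $n$, we have $2m(qB)^D\le n$, $mq^D\ge d_0$ and $Kn\Gamma^D\le2^{n^\eta}$. Thus $p(f_\theta)\approx_{c_D}p(f_0)$ for every $\theta<K$ and every event.

The $K$ open intervals of radius $d_0/2$ around the values $f_\theta(\mathcal D)$ are disjoint. One of them, with index $\theta$, has probability at most $1/K$ under $\mathcal A^{f_0}(\mathcal D)$. Its probability under $\mathcal A^{f_\theta}(\mathcal D)$ is then at most $e^{c_D\epsilon}(1/K+c_D\delta_0)$. As $c_D$ is a constant, this is at most $1/2$ for large $K$ and small $\delta$. ■

### 4.4 Polynomial range: alternating between two views

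With a polynomial range, Lemma 11 only allows a constant $\kappa$, and only constantly many masks can be stacked. We therefore place logarithmically many nested sets in a *single* mask. The even levels go into $X$ and the odd levels into $Y$.

A second mask forces one of the two forms to dominate. All the levels of the other parity are then hidden, and the innermost set can be erased without being noticed. We switch the parity and repeat.

Let $q\ge8$ be a power of 2, let $b=16q$, and let $m\ge1$. A pair $(s,u)$ of nonnegative integers is *$j$-admissible* if $s=0$ or $s\le j(u-j-1)$. We set
$$\delta_0=\delta+Qe^{-m/(8q)},\qquad c_j=4m(8\log_2n)^j .$$

**Proposition 13** *There is $\Gamma=n^{O(q^2)}$ with the following property. Let $(s,u)$ be $j$-admissible and let $|U|=2mb^{s+u}$. Let $f,f'\in\mathcal S(R)$ agree whenever $a_U\ge mq^s$. If $\mathcal A$ is private on $\mathcal S(R\Gamma^j)$, then $p(f)\approx_{c_j}p(f')$.*

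**Proof** We use induction on $j$. The case $s=0$ is Lemma 12.1, so assume $s\ge1$. Then $j\ge1$ and $u\ge3$. Put $r=s+u$ and $d=mq^s$.

Draw a uniform chain $U=U_0\supset U_1\supset\dots\supset U_r$ with $|U_\ell|=2mb^{r-\ell}$, and write $a_\ell=a_{U_\ell}$. For $t\le r$, define
$$X^{(t)}=1+a_0+\sum_{\substack{1\le\ell\le t\\ \ell\text{ even}}}q^\ell a_\ell,\qquad Y^{(t)}=1+a_0+\sum_{\substack{1\le\ell\le t\\ \ell\text{ odd}}}q^\ell a_\ell .$$
Both forms are at most $2n$. An individual whose deepest level among $0,\dots,t$ is $\ell$ has both coefficients in $[q^{\ell-1},2q^\ell]$. So Lemma 11 applies with $\kappa=2q$, $H=2n$ and $N_0=mq^r$. It gives masks $g_t$, all with the same function $\Phi$.

For $u-1\le t\le r$, we also define
$$F_t=f\triangleleft g_t,\qquad s_t=(s+1-t)_+,\qquad h_t=(mq^{s_t}-a_t)_+ .$$
By Lemma 10, the queries $F_t$, $F_t\triangleleft h_t$ and $F_{t+1}\triangleleft h_t$ lie in $\mathcal S(R\Gamma)$ for $\Gamma=n^2\Lambda(n+1)^4$.

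• *Step 1: the two ends.* If $a_r\ge m$, then $g_r=0$. Lemma 12.1 thus gives $p(f)\approx_{4m}p(F_r)$.

At the other end, take $t=u-1$. If $a_0<d$, both forms are at most $2dq^{u-1}$, so $N\le3mq^{r-1}\le N_0-1$. Hence $g_{u-1}\ge1$ whenever $a_0<d$, and
$$f\triangleleft g_{u-1}=f'\triangleleft g_{u-1}.\tag{1}$$

• *Step 2: adding or removing $h_t$.* Let $u-1\le t<r$. We check that $(s_t,\,r-t-s_t)$ is $(j-1)$-admissible. This is clear if $s_t=0$. Otherwise the second entry is $u-1$, and
$$s_t\le s-(u-2)\le(j-1)(u-j-1),$$
which is the required inequality. A query $F$ agrees with $F\triangleleft h_t$ whenever $a_t\ge mq^{s_t}$. For every fixed chain, the induction hypothesis applied to $U_t$ therefore gives
$$p(F)\approx_{c_{j-1}}p(F\triangleleft h_t)\quad\text{for }F\in\{F_t,F_{t+1}\}.\tag{2}$$

• *Step 3: erasing level $t+1$.* We claim that, on average over the chain,
$$\mathbb E\,p(F_{t+1}\triangleleft h_t)\approx_2\mathbb E\,p(F_t\triangleleft h_t).\tag{3}$$
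Call a level $\ell\in[1,t+1]$ *visible* if $\ell\equiv t\pmod 2$, and *hidden* otherwise. For hidden $\ell$, put $U_\ell^-=U_{\ell+1}$ if $\ell<t$, and put $U_{t+1}^-=\emptyset$. Let $n_\ell=|U_\ell|-|U_\ell^-|$.

We sample the chain up to level $t+1$ in three stages. We first draw the visible sets. For each hidden $\ell$, we then draw uniformly $n_\ell$ disjoint ordered blocks of $b$ individuals in $U_{\ell-1}\setminus U_\ell^-$. Finally, we select one position in each block, and we obtain $U_\ell$ by adding the selected individuals to $U_\ell^-$. The chain is uniform *whatever positions are selected*, provided they are independent of the first two stages. Here we take them independent and uniform, and we condition on the first two stages.

The form
$$V=1+a_0+\sum_{\ell\text{ visible}}q^\ell a_\ell$$
is now fixed, and it is one of the two forms in both $g_t$ and $g_{t+1}$. Define the reference function
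$$\bar F=\big(f\triangleleft\Phi(V,a_0)\big)\triangleleft h_t .$$
Both queries in (3) equal $\bar F$ on a database with $a_t<mq^{s_t}$ or $a_0\ge d$. Fix any other database. It satisfies
$$V\ge q^ta_t\ge\max(qd,\;mq^t).$$
Let $\xi_\ell$ be the number of selected individuals of level $\ell$ that are missing, and let $Z=\sum_{\ell\text{ hidden}}q^\ell\xi_\ell$. In both $g_t$ and $g_{t+1}$, the form other than $V$ is at most
$$(1+a_0)+\sum_{\ell\text{ hidden},\ \ell<t}q^\ell a_{\ell+1}+Z\;\le\;\frac Vq+\frac Vq+Z .$$
If $Z\le V/4$, this is at most $V/2$. Then $N=V$, and both queries equal $\bar F$.

We have $\mathbb E\,\xi_\ell\le a_{\ell-1}/b$, so $\mathbb E Z\le qV/b=V/16$. Moreover, $Z$ is a sum of independent variables with values in $[0,q^{t+1}]$. Using $e^z\le1+2z$ on $[0,1]$ and Markov's inequality, we get
$$\mathbb P(Z>V/4)\le\exp\Big(\frac{2\,\mathbb EZ-V/4}{q^{t+1}}\Big)\le e^{-m/(8q)} .$$
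Two applications of Lemma 12.2 give (3).

• *Step 4: conclusion.* By (2) and (3), going from $\mathbb E\,p(F_{t+1})$ to $\mathbb E\,p(F_t)$ costs $2c_{j-1}+2$. We go from $f$ down to $F_{u-1}$, do the same for $f'$, and join the two paths by (1). The total cost is at most
$$2\big(4m+r(2c_{j-1}+2)\big)\le8r\,c_{j-1}\le c_j .\qquad■$$

**Proof of Theorem 7** Choose constants $j$ and $q$ such that $j/(j+1)$ and $\log q/\log b$ are both at least $1-\eta/8$. Take $m=\lceil16q\ln Q\rceil$, so that $2m\le n$ and $\delta_0\le\delta+1/Q$.

Let $r$ be the largest integer with $2mb^r\le n$. Set $u=\min(r,\lceil r/(j+1)\rceil+j)$ and $s=r-u$. The pair $(s,u)$ is $j$-admissible, and $s\ge jr/(j+1)-j-1$. Hence
$$mq^s=\Omega\big(m\,(n/m)^{1-\eta/4}\big)=\Omega(n^{1-\eta/4}),\tag{4}$$
which exceeds $d_0$ for large $n$.

Choose $C\ge j+1$ such that $2n\Gamma^j\le n^C$. Proposition 13, applied to any set $U$ of size $2mb^r$, gives $p(f)\approx_{c_j}p(f')$ for every event. Since $c_j=O(\ln Q\cdot(\ln n)^j)$, we have $c_j(\epsilon+\delta_0)=o(1)$. This proves 1.

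For 2, apply 1 to $f_0$, $f_1$ and the event $[n+d_0/2,\infty)$. The two probabilities of erring by at least $d_0/2$ have sum at least $4/5$. ■

## 5 Instance-based noise for a single public query

### 5.1 Removing the black box

A mechanism could be designed for one query and read its code. We show that this need not help. We assume the following primitives, secure against polynomial-size circuits:

- a perfectly correct indistinguishability obfuscator, which makes equivalent circuits of equal size computationally indistinguishable (see [16]);
- an injective one-way function;
- a non-interactive zero-knowledge proof system for NP with a common reference string and statistical soundness, so that for all but a negligible fraction of strings no false statement has an accepted proof (see [13]).

In this section, a database is a set of at most $n$ records, each of $\mathrm{poly}(n)$ bits.

**Theorem 14** *Under these assumptions, for every $\eta\in(0,1/2)$ there are an efficiently samplable public key $\sigma$, a polynomial-time query $f^\sigma$, and an efficiently samplable database $x$ with the following properties.*

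1. *Except with negligible probability over $\sigma$, the query $f^\sigma$ is nondecreasing and supermodular, with integer values in $[0,n^{O(1)}]$ and $f^\sigma(\emptyset)=0$.*
2. *Let $\mathcal A$ be a polynomial-time mechanism such that $\mathcal A(\sigma,\cdot)$ is $(\epsilon,\delta)$-differentially private for every $\sigma$, with $\epsilon+\delta\le n^{-\eta}$. For large $n$, with probability at least $2/5$ over $\sigma$, $x$ and the coins of $\mathcal A$,*
$$|\mathcal A(\sigma,x)-f^\sigma(x)|\ge n^{1-\eta}\,S^*_\beta(x)\quad\text{for all }\beta\ge n^{-1/2}.$$

**Sketch of proof 15** The complete proof is in appendix 6.3. Each record carries an obfuscated query and a secret token. The query can only be evaluated on individuals whose tokens are supplied, which replaces Lemma 12.1. The positions selected in Step 3 are taken from a codeword. Any database that reveals a hidden set then reveals the message by list decoding, which replaces Lemma 12.2. ■

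### 5.2 A few remarks about the scope of the results

By Proposition 5, the query $f^\sigma$ has a polynomial-time robust estimator, and a slow private mechanism with error $O(\epsilon^{-1}\log n)\cdot LS$. Under our assumptions, passing from robustness to privacy as in [1, 15] therefore cannot always be done in polynomial time, even in dimension one.

Theorem 7 also applies to submodular cover. For $f\in\mathcal S(n^C)$, the value $\min\{|T|:f(x\setminus T)=0\}$ has global sensitivity at most 1 and a greedy $O(\log n)$-approximation [23]. Apply part 1 to the queries $0$ and $(d_0-a_{\mathcal D})_+$. Under the hypotheses of the theorem, a private mechanism cannot tell the value $0$ from the value $d_0$. This contrasts with tunable approximation schemes, which can be made private [3].

We do not claim that $k$-triangles themselves are hard to release. The mechanisms of [6, 8] use the list of counted patterns, and the algorithm of [5] uses global information on sensitivity levels. Our results show that evaluations of local sensitivity cannot replace such information. The case of constant $\epsilon$ together with a polynomial range remains open.

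## 6 Appendix

### 6.1 Proofs for supermodular queries

**Proof of Proposition 5** For $y\subset x$, remove the individuals of $x\setminus y$ one at a time. Supermodularity gives
$$f(x)-f(y)\le\sum_{i\in x\setminus y}\big(f(x)-f(x-i)\big)\le|x\setminus y|\cdot LS(x).\tag{5}$$
Taking $y=\emptyset$ proves 1.

The mechanism of [10] is private for every nondecreasing $f$ (see also Table 1 in [18]). It evaluates $f$ on the subsets $y\subset x$ with $|x\setminus y|\le K$. With probability $9/10$, its error is at most the largest value of $f(x)-f(y)$ among them. So 2 follows from (5).

For 3, start from $z=x'$. Remove an individual maximizing $f(z)-f(z-i)$, and repeat $T=\lceil k\ln(R+1)\rceil$ times or until $z$ is empty. Then output $f(z)$.

At each step, $f(z)-f(x)\le f(z)-f(z\cap x)$. By (5), this is at most $k$ times the decrease of that step. A positive excess $f(z)-f(x)$ is thus multiplied by at most $1-1/k$ each time, and integrality gives $f(z)\le f(x)$ at the end. On the other hand, (5) gives $f(z)\ge f(z\cap x)\ge f(x)-(k+T)\,LS(x)$. ■

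### 6.2 Proofs relative to masks

**Proof of Lemma 10** Write $f\triangleleft g=f\cdot1_{g=0}+R\,g\,w$, where $w(x)=(|x|+1)^2$. The range and the value at $\emptyset$ are clear.

If $g(x+i)=0$, the increment from $x$ to $x+i$ is that of $f$. Otherwise $gw$ increases by at least 1, while the first term decreases by at most $R$. So $f\triangleleft g$ is nondecreasing.

Let $g_0,g_1,g_1',g_2$ be the values of $g$ at $x$, $x+i$, $x+i'$, $x+i+i'$, and let $w_0,w_1,w_1,w_2$ be those of $w$. If $g_2=0$, the second difference is that of $f$. Otherwise we use $g_1+g_1'\le g_0+g_2$ and $g_0\le g_2$ to get
$$g_2w_2-(g_1+g_1')w_1+g_0w_0\ge g_2(w_2-w_1)-g_0(w_1-w_0)\ge2g_2\ge2 .$$
The second difference of $f\cdot1_{g=0}$ is at least $-2R$, so the total is nonnegative. ■

**Proof of Lemma 11** View $X$ and $Y$ as affine functions of the indicator vector of $U\setminus x$, and extend them to $[0,1]^U$. With $z=Y/X$, we have
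$$\partial_iN=(\varphi-z\varphi')X_i+\varphi'Y_i,\qquad\partial_{i'}\partial_iN=\frac{\varphi''}X\,(Y_i-zX_i)(Y_{i'}-zX_{i'}).$$
For $v=z-\frac12\in[0,1]$, the two coefficients in $\partial_iN$ are $1-v/2-v^2/2$ and $v$. Elsewhere they are $(1,0)$ or $(0,1)$. They are always nonnegative with sum at least 1, so $\partial_iN\ge\min(X_i,Y_i)\ge1$.

Where $\varphi''\ne0$, we have $\varphi''=1$, $N/X\le3/2$ and $|Y_i-zX_i|\le\frac32\kappa\,\partial_iN$. Hence
$$N\,\partial_{i'}\partial_iN\le\tfrac{27}8\kappa^2\,\partial_iN\,\partial_{i'}N\le A\,\partial_iN\,\partial_{i'}N .$$
The function $\Psi=\Lambda N^{-A}$ is therefore decreasing, and since $N\le2H$,
$$\partial_{i'}\partial_i\Psi=\Lambda AN^{-A-2}\big[(A+1)\,\partial_iN\,\partial_{i'}N-N\,\partial_{i'}\partial_iN\big]\ge2 .$$
Along each coordinate segment, $\partial_i\Psi$ is continuous and piecewise smooth, and the bound holds with either one-sided value of $\varphi''$. Integrating, the second differences of $\Psi$ are at least 2. Those of $\lfloor\Psi\rfloor$ are then nonnegative.

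Passing from missing individuals to present ones reverses monotonicity and preserves second differences. So $\lfloor\Psi\rfloor$ is a nondecreasing supermodular function of $x$. By the closure properties of section 2.3, so is $g$. We have $g\le n\Lambda$, and $g(\emptyset)=0$ because $d\le|U|$.

The vanishing of $\Phi$ is clear. If $N\le N_0-1$, then $\Lambda(N^{-A}-N_0^{-A})\ge\Lambda AN_0^{-A-1}\ge2$, which gives the last claim. ■

### 6.3 Proof of Theorem 14

**Parameters.** We use the following result of [14]. There is an absolute constant $c_*$ such that, for every fixed prime power $b$, messages of $\lambda$ bits can be encoded over $b$ symbols with length $O_b((\lambda/\zeta)^{c_*})$. Encoding takes time $\mathrm{poly}(\lambda/\zeta)$. So does listing all messages whose codeword agrees with a given word on a fraction at least $1/b+\zeta/(2b)$ of the positions.

Set
$$\eta'=\frac{\eta}{4c_*+4},\qquad\zeta=n^{-\eta'},\qquad\lambda=\lceil n^{\eta'}\rceil,\qquad m=\lceil n^{\eta/2}\rceil .$$
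Choose $j,q,s,u$ as in the proof of Theorem 7, with this $m$ and with $\eta'$ in place of $\eta$. For large $n$, the code length $L$ satisfies $L\le\zeta m/2$, and (4) gives $mq^s\ge\zeta n\ge d_0$.

In Proposition 13, the ratio $d/|U|$ equals $16^{-s}b^{-u}/2$. It only increases in the recursive calls with $s\ge1$. So $d/|U|\ge\zeta$ whenever Step 3 is used.

Call a query on $\{1,\dots,n\}$ *well formed* if it is obtained from $f_0$ or $f_1$ by at most $2j$ applications of Lemma 10, with range bounds at most $2n\Gamma^j$. The allowed masks are those of Lemma 11 with $\kappa=2q$ and $H=2n$, and the masks $(d-a_U)_+$ with $d\le|U|$. These queries have descriptions that can be checked and evaluated in polynomial time. They all lie in $\mathcal S(2n\Gamma^j)$. They include every query met when Proposition 13 is applied to $f_0,f_1$, apart from the reference functions $\bar F$.

**Tags.** Let $\psi$ be the injective one-way function. A *tag* for $w\in\{0,1\}^\lambda$ is a triple $(\psi(w),\rho,\langle\rho,w\rangle\bmod2)$ with $\rho$ uniform. A string *opens* the tag if it is consistent with this triple, and only $w$ does so. Flipping the last bit gives a *dead* tag, which nothing opens. By [12], the tag and the dead tag of a uniform secret $w$ are indistinguishable.

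**The query.** Given a function $F$ and tags $\tau_1,\dots,\tau_n$, the *program of $F$* maps $(w_1,\dots,w_n)$ to $F(\{i:w_i\text{ opens }\tau_i\})$. Blank entries are allowed. All programs, including those in the hybrids below, are padded to a common polynomial size.

The key $\sigma$ is a reference string. A *header* consists of $n$ tags, a circuit $P$, and an accepted proof that $P$ is an obfuscation of the program of some well-formed query with these tags. A record is a triple (header, $i$, $w$), and it is ignored unless $w$ opens $\tau_i$. For each header occurring in $x$, let $y$ be the set of indices of its remaining records, and let $\vec w$ be the list of their strings. We define
$$f^\sigma(x)=\sum_{\text{headers}}\big(|y|-\lfloor n/2\rfloor\big)_+\,P(\vec w).$$
If the proof system is sound for $\sigma$, then $P(\vec w)=F(y)$ for some well-formed $F$. For a given header, each index corresponds to at most one record. Each term is thus nondecreasing and supermodular. At most one term is nonzero when $|x|\le n$. This proves part 1.

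For a well-formed $F$, let $x_F$ consist of $n$ records with fresh uniform strings $w_i$ and one honestly generated header for $F$. We now put
$$p(F)=\mathbb P\Big(\mathcal A(\sigma,x_F)\ge(n+d_0/2)\lceil n/2\rceil\Big).$$
The proof of Proposition 13 uses the mechanism only through Lemma 12.1 and relation (3). We establish both with $\delta_0=\delta+\nu$, for a negligible $\nu$. Security against circuits makes $\nu$ uniform over all well-formed queries and all sets. By zero knowledge, $\sigma$ and the proof can be simulated from the tags and $P$, so we may omit them when comparing distributions.

**Replacing Lemma 12.1.** Remove the records of $2m$ individuals of $U$, at cost $2m$. Their strings $w_i$ are no longer used, so their tags can be made dead. The programs of $f$ and $f'$ are now equivalent, and we exchange their obfuscations. We then revive the tags and put the records back, again at cost $2m$. The negligible losses are absorbed in $\delta_0$.

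**Replacing relation (3).** Draw the visible sets and the blocks as in Step 3, together with an independent uniform $w\in\{0,1\}^\lambda$. At each hidden level, split the blocks into groups of $L$. In each group, select the positions given by the codeword of $w$. In the fewer than $L$ leftover blocks, select the first position. As noted in Step 3, the chain is still uniform.

Let $F$ be either $F_t\triangleleft h_t$ or $F_{t+1}\triangleleft h_t$. We claim that, from the blocks and any database $y$ with $F(y)\ne\bar F(y)$, one can compute in polynomial time a list containing $w$.

Step 3 shows that such a database has $Z>V/4$ and $V\ge d$. Let $\mu_\ell$ be the number of missing individuals in the blocks of level $\ell$, divided by $b$. As before, $\sum q^\ell\mu_\ell\le V/16$. Summing over the hidden levels, we obtain
$$\sum q^\ell(\xi_\ell-\mu_\ell)\ge d/8,\qquad\text{while}\qquad\sum q^\ell n_\ell\le|U|/15 .$$
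Hence $\xi_\ell-\mu_\ell\ge\zeta n_\ell$ for some $\ell$. Since $n_\ell\ge m$, the leftover blocks contribute at most $L\le\zeta n_\ell/2$ to this difference. Some group therefore contributes at least $\zeta L/2$.

In the $k$-th block of this group, let $T_k$ be the set of positions of the missing individuals. Consider the probability distribution on the $b$ symbols given by
$$\pi_k(\alpha)=\frac1b+\frac1b\Big(1_{\alpha\in T_k}-\frac{|T_k|}b\Big).$$
Its values are multiples of $b^{-2}$. We can thus write down $b^2$ words whose $k$-th symbols have frequencies $\pi_k$, for every $k$. Their average agreement with the codeword of $w$ is at least $1/b+\zeta/(2b)$. List decoding all these words, for all groups and all levels, proves the claim.

Now modify the program of $F$ so that it stores the description of $f$, the visible sets, the blocks and a tag of $w$, but not $w$ itself. After computing $y$, it computes the list above. If an element of the list opens the tag, the program rebuilds the chain and outputs $F(y)$. Otherwise it outputs $\bar F(y)$.

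By the claim, this program is equivalent to the original one. We may then make the tag of $w$ dead, after which the program is equivalent to that of $\bar F$. The obfuscations of both queries in (3) are thus indistinguishable from an obfuscation of the same program. This gives (3).

**Conclusion.** Proposition 13 now yields $p(f_0)\approx_{c_j}p(f_1)$ with $c_j=O(n^{\eta/2}\log^jn)$. Since $\epsilon+\delta\le n^{-\eta}$, we get $|p(f_0)-p(f_1)|=o(1)$.

Let $x=x_{f_\theta}$ for a uniform bit $\theta$. Then $f^\sigma(x)=(n+\theta d_0)\lceil n/2\rceil$. So with probability at least $1/2-o(1)$, the error of $\mathcal A$ is at least $d_0n/4\ge4n\cdot n^{1-\eta}$.

It remains to bound the Smooth Sensitivity. Within distance $n/4+1$ of $x$, only the header of $x$ contributes to $f^\sigma$, and its term has sensitivity at most $4n$. For a sound key, the local sensitivity is $n^{O(1)}$ everywhere. For $\beta\ge n^{-1/2}$ and large $n$, it follows that
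$$S^*_\beta(x)\le\max\big(4n,\;n^{O(1)}e^{-\sqrt n/4}\big)=4n .\qquad■$$
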